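# Economic Simulation Selection with Common Random Numbers and Unknown Output Distributions

Claude

*Autonomous unpublished manuscript*

A manager who simulates competing projects pays for each run and delays the project that she eventually chooses. We study how to maximize her expected net present value (NPV) when she may use common random numbers and does not know the joint distribution of the outputs. The number of projects is fixed, and the discount rate $\delta$ and the costs of runs tend to zero in proportion. We construct one procedure that uses neither a prior nor a distributional model. For every prior that meets moment and smoothness conditions, it loses at most $\mathcal C\delta^{2/3}+o(\delta^{2/3})$ relative to perfect information, and we give a formula for $\mathcal C$. No policy has a smaller constant for three classes of priors, each under stated regularity conditions: normal outputs with known or unknown covariance, independent exponential-family outputs, and Dirichlet process priors. The lower bound covers policies that know the prior, revisit old seeds, and let the outputs from a seed determine what is run on it next.

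*Key words:* simulation, ranking and selection, economics of selection, common random numbers, sequential design, Bayesian nonparametrics

---

A simulation study of competing projects involves three linked choices: which project to run, which random numbers to use, and when to stop. Chick and Gans (2009) proposed judging a study by the expected NPV of the resulting decision, net of delay and computing costs. They solved a diffusion approximation for one project with normal output and a known variance. They left open the optimal treatment of several projects, of unknown variances, and of common random numbers (CRN).

In practice these three features occur together. With CRN, a run of one project helps to explain the noise in the others. The value of that help depends on a joint distribution that the analyst does not know and that need not be normal.

This paper solves the combined problem to leading order when runs are fast and inexpensive. Under the conditions of §1 and §4.2, the optimal expected NPV is

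$$
\mathrm E[\theta^*]-K\delta^{2/3}\sum_{i<j}\int p_{ij}(P)^{2/3}\,\nu_{ij}(dP)+o(\delta^{2/3}).
$$

Here $\theta^*$ is the mean NPV of the best option and $K$ is a universal constant. The measure $\nu_{ij}$ is the prior density of output distributions $P$ at which $i$ and $j$ tie for best. All of the effect of CRN enters through $p_{ij}(P)$, the *price* of comparing $i$ with $j$. It is the smallest product of cost and variance obtainable by splitting the difference of the two outputs into pieces, each computed by its own decision tree of runs.

Section 1 states the problem, and §2 reviews earlier work. Section 3 defines the price and the constant $K$. Section 4 gives a distribution-free procedure and the matching lower bound. Section 5 shows that the cheapest comparison can spend almost all of its runs on a project that is known to be inferior. The Appendix contains all proofs.

## 1. Problem Description

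### 1.1. Projects, Seeds and Costs

There are $k$ projects. A random-number seed $\omega$ determines a vector $X(\omega)\in\mathbb R^k$ of simulated NPVs. Given an unknown law $P$, the vectors $X(1),X(2),\ldots$ are independent with law $P$. Option $0$ is to do nothing, with $X_0\equiv0$. Write $\theta_i=\mathrm E_P[X_i]$ and $\theta^*=\max_{0\le i\le k}\theta_i$.

A *run* chooses a pair $(i,\omega)$ that has not been run before and reveals $X_i(\omega)$. It takes time $\eta_i>0$ and costs $\delta\gamma_i$. We assume that the $\gamma_i$ are either all positive or all zero. We hold $k,\eta,\gamma$ fixed and let $\delta\to0$, which has the same effect as speeding up the computer.

A policy $\pi$ chooses runs, a stopping stage $T$, and an option $I\in\{0,\ldots,k\}$. It is non-anticipating and may be randomized. Let $i(t)$ be the project run at stage $t$, and let $\tau_t=\sum_{t'<t}\eta_{i(t')}$. Given a prior $\Pi$ for $P$, the expected NPV is

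$$
\mathcal V^\pi_\delta=\mathrm E\Big[-\sum_{t<T}\delta\gamma_{i(t)}e^{-\delta\tau_t}+e^{-\delta\tau_T}\theta_I\Big],
$$

with no terminal reward if $T=\infty$. The *loss* $L^\pi_\delta=\mathrm E[\theta^*]-\mathcal V^\pi_\delta$ is the sum of an opportunity cost and an analysis cost:

$$
O^\pi_\delta=\mathrm E\big[e^{-\delta\tau_T}(\theta^*-\theta_I)\big],\qquad
A^\pi_\delta=\mathrm E\Big[\theta^*(1-e^{-\delta\tau_T})+\sum_{t<T}\delta\gamma_{i(t)}e^{-\delta\tau_t}\Big].
$$

Define the *charge* for a run of project $i$ by $w_i(P)=\gamma_i+\eta_i\theta^*$. If $T<\infty$, then

$$
L^\pi_\delta\le \mathrm E\Big[\theta^*-\theta_I+\delta\sum_{t<T}w_{i(t)}\Big].\tag{1}
$$

### 1.2. Prior Beliefs

We give laws on $\mathbb R^k$ the Wasserstein topology of order four, which means weak convergence together with convergence of fourth moments. Let $\Lambda(P)=1+(\mathrm E_P|X|^6)^{1/6}$. A prior is *regular* if $\int\Lambda^6d\Pi<\infty$ and the following conditions hold.

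**(R1)** For $0\le i<j\le k$, we can write $\Pi=\int\nu^\Delta_{ij}\,d\Delta$, where $\nu^\Delta_{ij}$ is a finite measure on $\{\theta_i-\theta_j=\Delta\}$. These measures satisfy $\sup_\Delta\int\Lambda^6d\nu_{ij}^\Delta<\infty$, and $\nu_{ij}^\Delta\to\nu_{ij}^0$ weakly as $\Delta\to0$.

**(R2)** For distinct $i,j,l\in\{0,\ldots,k\}$, the pair $(\theta_i-\theta_j,\theta_i-\theta_l)$ has a bounded density.

The *tie measure* $\nu_{ij}$ is the restriction of $\nu_{ij}^0$ to $\{\theta_i=\theta_j=\theta^*\}$. The portmanteau theorem and (R2) give $\nu_{ij}^0(|\theta_i-\theta_l|<y)=O(y)$. Hence, $\nu_{ij}$-almost everywhere, every other option is strictly worse than $i$ and $j$.

## 2. Literature Review

Three streams of work bear on this paper.

The first concerns selection procedures for simulation. Chick and Gans (2009), Chick and Frazier (2012), and Chick et al. (2022) analyze one-dimensional stopping problems and give heuristics for several alternatives. Chick et al. (2026) give frequentist two-stage procedures and a sequential heuristic for normal output, allowing unknown variances. Chick and Inoue (2001), Fu et al. (2007), and Xie et al. (2016) allocate runs under CRN, and Pearce et al. (2022) also choose seeds. These CRN procedures use Gaussian models. To our knowledge, no earlier procedure has been proved to attain the optimal leading-order economic loss with CRN.

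The second stream is sequential analysis. The stopping problem in §3.2 and its $2/3$-power scaling are due to Chernoff (1961, 1965). Bickel and Yahav (1972) and Lai (1988) justify Wiener approximations for one-parameter tests. Chernoff (1959) treats the choice among experiments when hypotheses are separated, which excludes the near ties that determine our loss. Fudenberg et al. (2018) and Liang et al. (2022) derive optimal sampling rules for binary choices with Gaussian information.

The closest result is that of Adusumilli (2022), who finds locally minimax rules for two independently sampled treatments, including nonparametric outcomes. Our lower bound uses the same general method of passing to a Gaussian limit experiment. It must also handle several options, dependent outputs, and partly evaluated seeds. The idea that Bayesian selection loss concentrates on two-way ties appears in Komiyama et al. (2024), for a fixed budget.

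The third stream is efficient estimation. Glynn and Whitt (1992) justify cost times variance as a criterion. For normal output, our price is a $c$-optimal design value (Elfving 1952) of the type used by Schaden and Ullmann (2020). Letting a cheap measurement decide whether to take an expensive one goes back to Neyman (1938). We show that the optimum over such designs also bounds every sequential selection policy, for the priors of §4.2.

## 3. Preliminaries

### 3.1. The Price of a Comparison

A *probe* $e$ is a measurable decision tree for a single fresh seed. It runs at least one project. After each run, it uses the outputs seen so far either to stop or to choose another project. Let $W_e(P)$ be the expected sum of its charges. The *full probe* runs all $k$ projects.

For $f\in L^2(P)$, define

$$
N(f)=\inf\Big\{\sum_q\sqrt{W_{e_q}\operatorname{Var}_P(\varphi_q)}\;:\;f=\sum_q\varphi_q\Big\},\qquad p_{ij}(P)=N(X_i-X_j)^2.\tag{2}
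$$

The sums are finite, and $\varphi_q\in L^2(P)$ must be a function of what probe $e_q$ observes. Thus $N$ is a seminorm, and

$$
(\min_l w_l)\operatorname{Var}(f)\le N(f)^2\le\Big(\sum_lw_l\Big)\operatorname{Var}(f).\tag{3}
$$

When all charges are positive, define

$$
J(s)=\sup_e\frac{\operatorname{Var}(\mathrm E[s\mid e])}{W_e},
$$

where the conditioning is on what $e$ observes. If $s$ is a score function, $J(s)$ is the most Fisher information that a probe can buy per unit of charge.

LEMMA 1. *Suppose that all charges are positive and that $g=X_i-X_j$ is not constant. Then*

$$
p_{ij}(P)=\max_s\frac{\operatorname{Cov}(s,g)^2}{J(s)},\tag{4}
$$

*where $s$ ranges over nonconstant elements of $L^2(P)$. Suppose further that $P$ has nonsingular covariance $\Sigma$, and that it is normal or has independent components. Then a linear $s$ attains the maximum, and*

$$
\sqrt{p_{ij}(P)}=\min\Big\{\sum_{S}\sqrt{w_S\,a_S^\top\Sigma a_S}\;:\;\sum_Sa_S^\top X=g\Big\}.\tag{5}
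$$

*Here $S$ ranges over nonempty sets of projects, $a_S$ is supported on $S$, and $w_S=\sum_{l\in S}w_l$.*

The procedure will search finite classes of decompositions. Given $U\in[0,1]$ and an integer $\ell$, cut each output axis at the points $U+m2^{-\ell}$, for integers $|m|\le\ell2^\ell$. A *grid probe* depends on each output only through the cell that contains it.

A *design* in $\mathcal D_\ell(i,j)$ has three parts.

- It has at most $\ell$ grid probes $e_q$, $q\ge1$. Each has a function $\varphi_q$ of the cells that it observes, with values in $2^{-\ell}\mathbb Z\cap[-\ell,\ell]$.
- It has the full probe $e_0$, with the remainder $\varphi_0(x)=x_i-x_j-\sum_{q\ge1}\varphi_q(x)$.
- It has repetition counts $n_q\in\{1,\ldots,\ell\}$.

One *round* applies each $e_q$ to its own $n_q$ fresh seeds, averages $\varphi_q$ over them, and adds the averages. The result is unbiased for $\theta_i-\theta_j$ under every $P$. Its expected charge and variance are

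$$
W(P)=\sum_qn_qW_{e_q}(P),\qquad V(P)=\sum_q\operatorname{Var}_P(\varphi_q)/n_q .
$$

LEMMA 2. *For every $U$ and $P$, the infimum of $W(P)V(P)$ over $\bigcup_\ell\mathcal D_\ell(i,j)$ is $p_{ij}(P)$.*

### 3.2. A Standardized Stopping Problem

Let $Y$ be a Brownian motion with unit variance and unknown drift $h$. A *test* is a bounded, possibly randomized stopping time $\rho$ together with a guess of the sign of $h$. Define

$$
K_H=\inf_{\text{tests}}\int_{-H}^H\mathrm E_h\big[\rho+|h|\mathbf 1\{\text{wrong sign}\}\big]dh,\qquad K=\lim_{H\to\infty}K_H .
$$

This is Chernoff's problem with a flat prior. If time costs $p$ per unit, Brownian scaling changes the infimum to $p^{2/3}K_{Hp^{-1/3}}$.

The *$\ell$-test* observes $Y$ at times $t=1/\ell,2/\ell,\ldots,\ell$. With $Z$ standard normal, set $B_\ell(z)=|z|/2$ and

$$
B_t(z)=\max\Big\{\frac{|z|}2,\;-\frac1\ell+\mathrm E\,B_{t+1/\ell}\Big(z+Z\sqrt{\tfrac1t-\tfrac1{t+1/\ell}}\Big)\Big\}.\tag{6}
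$$

The test stops at the first $t$ with $B_t(Y_t/t)=|Y_t/t|/2$ and reports the sign of $Y_t$. Its risk, with the first interval not charged, is

$$
r_\ell(h)=\mathrm E_h\big[\rho-1/\ell+|h|\mathbf 1\{\text{wrong sign}\}\big].
$$

LEMMA 3. *The constant $K$ is finite. The $\ell$-test continues on intervals that are symmetric about zero, the ratio $r_\ell(h)/|h|$ is nonincreasing in $|h|$, and $\int_{\mathbb R}r_\ell\le K+1/(2\ell)$.*

## 4. A Value Function Approximation for Multiple Alternatives

For a regular prior, define

$$
\mathcal C(\Pi)=K\sum_{0\le i<j\le k}\int p_{ij}(P)^{2/3}\,\nu_{ij}(dP).
$$

This is finite by (3) and (R1).

### 4.1. A Distribution-Free Procedure

The only inputs to the procedure are $k,\eta,\gamma$ and a small $\delta$.

**Procedure $\mathcal U$.**

1. Set $u=\delta^{1/3}$ and $\ell=\lceil\log\log\log(1/\delta)\rceil$. Let $n_0$ be the largest power of two that does not exceed $u^{-2}/\ell$. Draw $U$ uniformly from $[0,1]$.
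2. For $n=1,2,4,\ldots,n_0$, complete the runs of all projects on the first $n$ seeds. If one option's sample mean exceeds all others by at least $a_n=u(nu^2)^{-4/5}$, select it and stop.
3. Otherwise, let $i<j$ be the two options with the largest sample means, and let $\hat P$ be the empirical law of the $n_0$ output vectors. Put $\hat W=W(\hat P)+1/\ell$ and $\hat V=V(\hat P)+1/\ell$. Choose a design in $\mathcal D_\ell(i,j)$ that minimizes $\hat W\hat V$, and call the minimum $\hat p_{ij}$.
4. Set $\kappa=u\,\hat p_{ij}^{1/3}$ and $b=\lceil\hat V/(\ell\kappa^2)\rceil$. Run rounds of the design in batches of $b$, adding an independent $\texttt{Normal}(0,1/\ell)$ variable to each round's result. After $m$ batches, let $Y_{m/\ell}$ be $\kappa/\hat V$ times the sum of all results.
5. Apply the $\ell$-test to $Y$. Select $i$ if it reports a positive sign, and $j$ otherwise.

THEOREM 1. *For every regular prior, $\limsup_{\delta\to0}\delta^{-2/3}L^{\mathcal U}_\delta\le\mathcal C(\Pi)$.*

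### 4.2. Optimality

We consider three classes of priors.

**(a) Normal output.** Here $P=\texttt{Normal}(\theta,\Sigma)$, and $\theta\mid\Sigma\sim\texttt{Normal}(\mu,\Gamma)$. Both matrices are positive definite, $\Gamma$ may depend on $\Sigma$, and

$$
\mathrm E\big[(1+\operatorname{tr}\Sigma+\operatorname{tr}\Gamma)^3(1+\|\Gamma^{-1}\|)\big]<\infty.
$$

This includes a known $\Sigma$, and hence the model of Chick and Gans. It also includes normal–inverse-Wishart priors with more than $k+5$ degrees of freedom.

**(b) Independent exponential families.** The components of $X$ are independent, each from a regular one-parameter natural exponential family. The vector $\theta$ has a continuous density with compact support in the interior of the set of possible means.

**(c) Nonparametric output.** The law $P$ is a Dirichlet process whose base measure $\alpha$ has a bounded, compactly supported density. For all distinct $i,j\in\{0,\ldots,k\}$, we require $\alpha\{x:x_i>x_j\}>1$, where $x_0=0$.

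THEOREM 2. *Every prior in class (a), (b) or (c) is regular. For such a prior, any policies $\pi=\pi(\delta)$, and any $\lambda>0$,*

$$
\liminf_{\delta\to0}\delta^{-2/3}\big(O^\pi_\delta+\lambda A^\pi_\delta\big)\ge\lambda^{2/3}\mathcal C(\Pi).
$$

The two theorems give the main result.

COROLLARY 1. *For every prior in class (a), (b) or (c),*

$$
\sup_\pi\mathcal V^\pi_\delta=\mathrm E[\theta^*]-\mathcal C(\Pi)\,\delta^{2/3}+o(\delta^{2/3}),
$$

*and Procedure $\mathcal U$ attains this expansion. Any family of policies that attains it satisfies*

$$
\delta^{-2/3}A^\pi_\delta\to\tfrac23\,\mathcal C(\Pi),\qquad \delta^{-2/3}O^\pi_\delta\to\tfrac13\,\mathcal C(\Pi).
$$

Within these classes, knowing the prior and the form of the output distribution is therefore worth only $o(\delta^{2/3})$. The corollary also links statistical and financial significance. To leading order, an optimal study spends twice as much on delay and computing as it loses through incorrect selection.

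## 5. Sample Selection Problems

These examples evaluate the price when projects 1 and 2 tie for best. By Corollary 1, the contribution of such a tie to the optimal loss is proportional to $p_{12}^{2/3}$. Write $g=X_1-X_2$.

**Example 1** determines when CRN help. Let $k=2$, with normal outputs that have standard deviations $\sigma_1,\sigma_2$ and correlation $\varrho$. Setting $d=\operatorname{Cov}(s,X)$ in Lemma 1 gives

$$
\sqrt{p_{12}}=\max\{d_1-d_2:\ |d_l|\le\sigma_l\sqrt{w_l},\ \ d^\top\Sigma^{-1}d\le w_1+w_2\}.
$$

Independent sampling gives $\sigma_1\sqrt{w_1}+\sigma_2\sqrt{w_2}$, the value at a corner of the box. CRN lower the price exactly when that corner violates the last constraint. This happens when $\varrho>0$, and also when $\varrho<-2\sqrt{w_1w_2}/(w_1+w_2)$.

**Example 2** shows the value of an inferior project. Let $k=3$, with normal outputs and a common charge $w$. Projects 1 and 2 have unit variances and correlation $\varrho\in[0,1)$. If only those two can be run, the choice $s=g$ shows that the price is $2w\operatorname{Var}(g)$.

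Let project 3 have a much lower mean, and let its noise equal the noise in $g$ plus an independent term of variance $\varepsilon^2$. The decomposition $g=X_3+(g-X_3)$ and inequality (3) show that $p_{12}\to w\operatorname{Var}(g)$ as $\varepsilon\to0$. The price is halved by a design that gives almost all of its runs to project 3. By (3), no larger reduction is possible with equal charges.

**Example 3** shows the value of adapting within a seed. Let $k=2$, $w_1=\varepsilon$ and $w_2=1$. With probability $1-\varepsilon$, both outputs are zero. Otherwise $X_1=1$, and $X_2$ is equally likely to be $0$ or $2$. Thus $\operatorname{Var}(g)=\varepsilon$.

A probe that runs project 2 only after seeing $X_1=1$ gives $p_{12}\le2\varepsilon^2$. Now restrict probes to fixed subsets of projects. Because $\mathrm E[g\mid X_1]=0$, inequality (7) below with $s=g$ shows that the restricted price is at least $\varepsilon$. The gain from adaptation is therefore unbounded. For normal output, (5) shows that there is no such gain.

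## 6. Discussion and Conclusions

To leading order, the problem separates into an estimation problem and a stopping problem. The analyst finds the two leading options, learns the cheapest unbiased estimator of their difference, and applies one standardized test. For the priors of §4.2, no other use of seeds or prior information improves the leading constant.

The results are asymptotic, with $k$ fixed, and do not identify an exactly optimal policy at a given discount rate. For regular priors outside the three classes, we prove only the upper bound. Procedure $\mathcal U$ is built for the proof: its design search is exhaustive, its tuning parameter grows very slowly, and we have not tested it numerically. Efficient computation of (2) and guarantees for a growing number of projects remain open.

## Appendix: Mathematical Proofs

**Proof of Lemma 1.** For any decomposition of $g$ and any $s$, the Cauchy–Schwarz inequality gives

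$$
|\operatorname{Cov}(s,g)|\le\sum_q\big|\operatorname{Cov}(\mathrm E[s\mid e_q],\varphi_q)\big|\le\sqrt{J(s)}\sum_q\sqrt{W_{e_q}\operatorname{Var}(\varphi_q)}.\tag{7}
$$

This proves "$\ge$" in (4).

By the Hahn–Banach theorem, some linear functional is dominated in absolute value by $N$ and equals $N(g)$ at $g$. By (3), it is continuous and vanishes on constants, so it has the form $\operatorname{Cov}(s,\cdot)$. For $f=\mathrm E[s\mid e]$,

$$
\operatorname{Var}(f)=\operatorname{Cov}(s,f)\le N(f)\le\sqrt{W_e\operatorname{Var}(f)}.
$$

Hence $J(s)\le1$, which proves (4).

Let $N_{\rm lin}\ge N(g)$ be the right side of (5). The same argument on the space of linear functions gives a linear $s$ with $\operatorname{Cov}(s,g)=N_{\rm lin}$ and $\operatorname{Cov}(s,f)^2\le w_S\operatorname{Var}(f)$ for every linear function $f$ of $X_S$. In both the normal and the independent case, $\mathrm E[s\mid X_S]$ is affine. Therefore $I_S:=\operatorname{Var}(\mathrm E[s\mid X_S])\le w_S$.

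In both cases, running project $l$ after $S$ changes the conditional mean of $s$ by an increment whose conditional variance is the constant $I_{S\cup\{l\}}-I_S$. So a probe that ends with the random set $S_e$ has $\operatorname{Var}(\mathrm E[s\mid e])=\mathrm E[I_{S_e}]\le W_e$. Thus $J(s)\le1$, and (7) gives $N(g)\ge N_{\rm lin}$. □

**Proof of Lemma 2.** The Cauchy–Schwarz inequality gives $WV\ge p_{ij}$.

For the converse, consider a pair $(e,\varphi)$, and first truncate $\varphi$. The pair is specified by finitely many measurable functions, one or two for each ordered list of projects. The grids refine and generate the Borel sets, so each of these functions is a limit in $P$-probability of grid functions. This gives grid pairs $(e',\varphi')$ for which $e'$ and $e$ act differently with probability tending to zero. Hence $W_{e'}\to W_e$ and, removing the truncation, $\varphi'\to\varphi$ in $L^2(P)$.

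Apply this approximation to each term of a nearly optimal decomposition in (2). The variance of the remainder $\varphi_0$ tends to zero. Finally, choose integers $n_q$ nearly proportional to $\{(\operatorname{Var}\varphi_q+\varepsilon)/(W_{e_q}+\varepsilon)\}^{1/2}$, and let $\varepsilon\to0$. □

The same approximation expresses $J(s)$ as the supremum of $\operatorname{Cov}(s,\varphi)^2/(W_e\operatorname{Var}\varphi)$ over countably many grid pairs. Both $p_{ij}$ and $J$ are therefore measurable.

**Proof of Lemma 3.** To see that $K$ is finite, look at times $t_m=4^{-m}$ for $m=m_0,\ldots,0$. Stop when $|Y_{t_m}|\ge m\sqrt{t_m}$ and report the sign of $Y_{t_m}$. Since $\int \mathrm P_h(|Y_t|<y)\,dh=2y/t$, a normal tail bound gives

$$
K_H\le2H4^{-m_0}+8\sum_{m\ge1}m2^{-m}+\sum_{m\ge0}4^me^{-m^2/2}.
$$

Now let $m_0\to\infty$.

By induction, $B_t$ is even and $\frac12$-Lipschitz. The second maximand in (6), less $|z|/2$, is thus nonincreasing in $|z|$. The continuation sets are therefore symmetric intervals.

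Anderson (1955) shows that the Gaussian probability of a symmetric convex set cannot increase as the mean moves away from zero along a ray. Applied to $\{\rho>t\}$, this shows that $\mathrm E_h[\rho-1/\ell]$ is nonincreasing in $|h|$. Raising a path cannot change a positive report to a negative one, so the error probability is also nonincreasing in $|h|$. Hence so is $r_\ell(h)/|h|$.

Take any test and round its stopping time up to the grid, keeping its decision. If it has not stopped by time $\ell$, report the sign of $Y_\ell$. The rounding is covered by the uncharged first interval. The truncation adds at most $\int|h|\Phi(-|h|\sqrt\ell)\,dh=1/(2\ell)$. The least risk of a grid test, integrated over $[-H,H]$, is thus at most $K+1/(2\ell)$.

After a change of measure to zero drift, that least risk is the value of a finite-horizon stopping problem whose nonnegative stopping costs increase with $H$. Monotone convergence at each step of backward induction extends the bound to $H=\infty$.

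With a flat prior, $h\mid Y_t\sim\texttt{Normal}(Y_t/t,1/t)$. The posterior loss from reporting the sign of $Y_t$ is $\frac12\mathrm E[|h|\mid Y_t]-\frac12|Y_t/t|$. Its first term is a martingale. So (6) is the Bellman equation for this problem, and the $\ell$-test attains its value. □

**Proof of Theorem 1.** We bound the right side of (1). Constants $C$ may depend on $k,\eta,\gamma,\Pi$. We write $M$ for any factor bounded by $\exp(e^{C\ell})$. This includes the size of $\mathcal D_\ell(i,j)$, and the choice of $\ell$ gives $M=u^{-o(1)}$. Norms of random variables are conditional on $P$.

Let $\Delta^*$ be the difference between the two largest means. By (R1), for $F\ge0$,

$$
\int\Lambda^6F(\Delta^*)\,d\Pi\le C\int_0^\infty F(x)\,dx.\tag{8}
$$

*Screening.* Let $E_n$ be twice the largest absolute error of a sample mean from $n$ seeds. The Marcinkiewicz–Zygmund inequality gives $\|E_n\|_6\le C\Lambda n^{-1/2}$.

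A wrong selection at stage $n$ requires $E_n\ge a_n+\theta^*-\theta_I\ge a_n+\Delta^*$. Its expected cost is at most $C\Lambda^6n^{-3}(a_n+\Delta^*)^{-5}$. By (8), this integrates to at most $Cn^{-3}a_n^{-4}=Cu^2(nu^2)^{1/5}$.

Continuing past stage $n$ requires $\Delta^*\le D_n:=a_n+E_n$. Since $n^{-1/2}\le a_n$, we have $\|D_n\|_6\le C\Lambda a_n$. Markov's inequality gives $\mathrm P(D_n\ge\Delta^*\mid P)\le C\Lambda^2\min\{1,(a_n/\Delta^*)^2\}$, and so

$$
\int\Lambda\,\mathrm P(D_n\ge\Delta^*\mid P)\,d\Pi\le Ca_n.\tag{9}
$$

Because $w_l\le C\Lambda$, the next $n$ seeds cost at most $C\delta na_n=Cu^2(nu^2)^{1/5}$ in expectation. Summing over powers of two with $nu^2\le1/\ell$ bounds the contribution of Step 2 by $C\delta+Cu^2\ell^{-1/5}=o(u^2)$.

*Exceptional events.* Put $D=D_{n_0}$ and $\hat\Lambda=\Lambda(\hat P)$, so that $\|\hat\Lambda\|_6\le\Lambda$. Define $\hat p_{ij}$ for every pair, whether or not Step 3 is reached. The design that uses only the full probe shows that $\ell^{-2}\le\hat p_{ij}\le C\hat\Lambda^3$. Since $\hat V\le\ell\hat p_{ij}$, the test uses at most $Mu^{-2}\hat\Lambda$ runs. Each of the two sample leaders has mean at least $\theta^*-\Delta^*-E_{n_0}$.

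The contribution $\Xi$ of Steps 3–5 to the quantity inside (1) therefore satisfies

$$
\Xi\le(2D+Mu\Lambda\hat\Lambda)\,\mathbf 1\{D\ge\Delta^*\}.
$$

By Hölder's and Markov's inequalities,

$$
\|\Xi\|_2\le Mu\Lambda^2,\qquad \mathrm E[\Xi\mid P]\le Mu\Lambda^4\min\{1,(u/\Delta^*)^2\}.\tag{10}
$$

Call $P$ *typical* if $\Lambda\le u^{-0.01}$, if $\Delta^*\le u^{0.98}$, and if the second-largest mean exceeds all lower ones by at least $u^{0.98}$. By (8) and (10), failure of either of the first two conditions contributes at most $Mu^{2.02}$. By (R2), failure of only the third contributes at most $Mu^{0.98}u^{1.96}$.

For typical $P$, call the first $n_0$ seeds *accurate* if the two sample leaders are the two true leaders and, for every design,

$$
|W(\hat P)-W(P)|+|V(\hat P)-V(P)|\le u^{1/2}.
$$

The first requirement fails with probability at most $M\Lambda^6u^{0.12}\le Mu^{0.06}$. The second fails with probability at most $M\Lambda^4u$, by Chebyshev's inequality. By the Cauchy–Schwarz inequality, (10) and (8), inaccurate seeds contribute at most $Mu\cdot u^{0.03}\cdot u^{0.98}=o(u^2)$.

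*Comparison with the Brownian test.* Condition on $U$, a typical $P$, and accurate seeds. Then $u/M\le\kappa\le Cu\Lambda$ and $b\ge u^{-1.98}/M$. Put $\Delta=\theta_i-\theta_j$ and $h=\Delta/\kappa$.

The increments of $Y$ are independent and identically distributed. Their mean is $(h/\ell)(1+O(1/b))$, and their variance is $(1/\ell)(1+O(Mu^{1/2}))$. A round's result, with the added noise, has variance at least $1/\ell$ and third absolute central moment at most $M\Lambda^3$. By the Berry–Esseen theorem, each increment is within Kolmogorov distance $Mu^{1/2}$ of $\texttt{Normal}(h/\ell,1/\ell)$.

The event that the test stops at a given time with a given report imposes interval constraints on partial sums. Its section in any one increment is an interval. Replacing the at most $\ell^2$ increments by normal ones, one at a time, therefore changes its probability by at most $Mu^{1/2}$.

Since $\kappa^3=\delta\hat W\hat V$, the expected cost of a batch is $\delta bW(P)\le(\kappa/\ell)(1+Mu^{1/2})$. By Wald's identity, the conditional expectation of $\Xi$ is at most

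$$
\mathbf 1\{D\ge\Delta^*\}\big[\kappa\,r_\ell(\Delta/\kappa)+\kappa/\ell+Mu^{1.48}\big].\tag{11}
$$

The last term integrates to at most $Mu^{2.46}$. By (9), the middle term integrates to at most $Cua_{n_0}/\ell\le Cu^2\ell^{-1/5}$.

*The main term.* Fix $i<j$, and let $\mathcal F$ be the closed set of laws for which no other mean exceeds $\min(\theta_i,\theta_j)$. For $x>0$, define

$$
G_\delta(x)=\sup_{|\Delta|\le u^{0.98}}\int_{\mathcal F}\mathrm P(\hat p_{ij}>x\mid P)\,\nu^\Delta_{ij}(dP).
$$

Since $\mathrm E[\hat p_{ij}\mid P]\le C\Lambda^3$, we have $G_\delta(x)\le C\min(1,1/x)$. We claim that

$$
\limsup_{\delta\to0}G_\delta(x)\le\nu_{ij}(p_{ij}\ge x).\tag{12}
$$

Suppose that $P_\delta\to P$ and $p_{ij}(P)<x$. For almost every $U$, no marginal of $P$ has an atom at a grid point. For such a $U$, Lemma 2 gives a fixed design with $W(P)V(P)<x$, and its $W$ and $V$ are continuous at $P$. Their estimates from $n_0$ draws of $P_\delta$ converge in probability to $W(P)$ and $V(P)$. The design eventually belongs to $\mathcal D_\ell(i,j)$, so $\mathrm P(\hat p_{ij}>x\mid P_\delta)\to0$.

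Now take any sequence $\Delta_\delta\to0$. If $\nu^0_{ij}=0$, the total masses tend to zero. Otherwise apply Skorokhod's representation theorem to the normalized measures $\nu_{ij}^{\Delta_\delta}$. Since $\mathcal F$ is closed, the reverse Fatou lemma gives (12).

Let $R(y,x)=x^{1/3}r_\ell(yx^{-1/3})$. By Lemma 3, $R$ is nondecreasing in $x$. It is also continuous in $x$, vanishes as $x\downarrow0$, and satisfies $\int R(y,x)\,dy=x^{2/3}\int r_\ell$. Substitute $\Delta=uy$. The first term of (11) then contributes at most

$$
u^2\int_{\mathbb R}\int_0^\infty G_\delta(x)\,d_xR(y,x)\,dy
=u^2\Big(\int r_\ell\Big)\int_0^\infty G_\delta(x)\,d(x^{2/3}).
$$

By Lemma 3, (12), and the bound on $G_\delta$, this is at most $u^2\big[K\int p_{ij}^{2/3}d\nu_{ij}+o(1)\big]$. Summing over pairs completes the proof. □

The proof of Theorem 2 uses two further lemmas. Consider a regular minimal exponential family $\{P_m\}$ with statistic $\chi$ and mean parameter $m$, in which $\theta$ is affine in $m$. Fix a point $m$ at which $i$ and $j$ tie, all other options are strictly worse, and all charges are positive. Let $v$ be a direction along which $\theta_i-\theta_j$ has slope one. The score in that direction is

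$$
s=v^\top\operatorname{Cov}(\chi)^{-1}(\chi-m).
$$

As $v$ varies, $s$ ranges over the centered elements of the span of $\chi$ with $\operatorname{Cov}(s,X_i-X_j)=1$. Write $\mathcal L_\delta(m)$ for the value of $O^\pi_\delta+\lambda A^\pi_\delta$ conditional on $P=P_m$.

LEMMA EC.1. *For any policies and any $H>0$, with $u=\delta^{1/3}$ and $p=\lambda/J(s)$,*

$$
\liminf_{\delta\to0}\int_{-H}^Hu^{-1}\mathcal L_\delta(m+uhv)\,dh\ge p^{2/3}K_{Hp^{-1/3}}.
$$

**Proof of Lemma EC.1.** *Truncation.* Fix $R_0>0$, and put $n=\lceil R_0u^{-2}\rceil$ and $T'=\min(T,n)$. We may assume that seeds are opened in order. Let $C_t$ be the total charge of the first $t$ runs, evaluated at $P_m$. Report a positive sign if $T\le n$ and $I=i$, and a negative sign otherwise.

For small $u$, a wrong report with $T\le n$ means that $\theta^*-\theta_I\ge u|h|$. If $T>n$, then $u^2C_{T'}\ge R_0\min_lw_l$. Discounting over $n$ runs changes costs by a factor $1-O(u)$, and the charges change by $O(u)$ along the line. Hence, uniformly for $|h|\le H$,

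$$
u^{-1}\mathcal L_\delta(m+uhv)\ge\frac{1-o(1)}{1+H/(\lambda R_0\min_lw_l)}\;\mathrm E_{m+uhv}\big[\lambda u^2C_{T'}+|h|\mathbf 1\{\text{wrong}\}\big].\tag{13}
$$

*Seed states.* From now on, work under $P_m$. The state $\varsigma_\omega(t)=(S,x_S)$ of a seed records its revealed outputs. Given the whole history, its unrevealed outputs have their conditional law given $X_S=x_S$. For a function $f$ of $X$, write $f(\varsigma)=\mathrm E[f\mid X_S=x_S]$.

Let $F$ be a function of states with $\mathrm E\max_SF(S,X_S)^2=O(1)$. Each run changes one seed, and each seed changes at most $k$ times. The martingale part of $\sum_{\omega\le n}F(\varsigma_\omega(t))$ therefore has second moment $O(n)$ at $T'$. Consequently,

$$
u^2\times\Big(\text{martingale part of }\sum_{\omega\le n}F(\varsigma_\omega(t))\text{ at }t=T'\Big)\to0\quad\text{in }L^2.\tag{14}
$$

Let $Z_t=\sum_{\omega\le n}s(\varsigma_\omega(t))$. This is a martingale. Its predictable quadratic variation $Q_t$ is also the compensator of $\sum_\omega s(\varsigma_\omega(t))^2$.

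*Information is limited by cost.* Define $\Psi$ by backward induction on $S$. Set $\Psi=0$ on fully revealed seeds, and otherwise

$$
\Psi(\varsigma)=\max\Big\{0,\ \max_{l\notin S}\mathrm E\big[(s(\varsigma')-s(\varsigma))^2-J(s)w_l+\Psi(\varsigma')\,\big|\,\varsigma\big]\Big\},
$$

where $\varsigma'$ is the state after running $l$. Then $0\le\Psi(\varsigma)\le\mathrm E[s^2\mid\varsigma]$. On an unopened seed,

$$
\Psi=\max\Big\{0,\ \sup_e\big(\operatorname{Var}(\mathrm E[s\mid e])-J(s)W_e\big)\Big\}=0.
$$

Whichever seed and project the policy chooses, the recursion shows that $Q_t-J(s)C_t+\sum_\omega\Psi(\varsigma_\omega(t))$ has nonpositive drift. It starts at zero, and $\Psi\ge0$. By (14),

$$
u^2Q_{T'}\le J(s)\,u^2C_{T'}+o_{\mathrm P}(1).\tag{15}
$$

*The likelihood ratio.* Fix $h$. Taylor's theorem in the exponential family gives $dP_{m+uhv}/dP_m=1+uhs+u^2\epsilon$, where $\mathrm E\epsilon=0$ and $\mathrm E\epsilon^4=O(1)$. The likelihood ratio of the data at $T'$ is

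$$
\mathcal R=\prod_{\omega\le n}\big(1+uh\,s(\varsigma_\omega(T'))+u^2\epsilon(\varsigma_\omega(T'))\big).
$$

The variables $\max_S|s(S,X_S(\omega))|$ and $\max_S|\epsilon(S,X_S(\omega))|$ have bounded fourth moments. With probability tending to one, every factor is therefore within $1/2$ of one. Expanding the logarithms through order $u^2$ leaves a total remainder $O_{\mathrm P}(nu^3)=o_{\mathrm P}(1)$. Applying (14) to $\epsilon(\varsigma)$ and to $s(\varsigma)^2$ gives

$$
\log\mathcal R=h\,uZ_{T'}-\tfrac12h^2u^2Q_{T'}+o_{\mathrm P}(1).\tag{16}
$$

*Reduction to Brownian motion.* We use Skorokhod's embedding (Hall and Heyde 1980, Appendix I). A centered law with a finite fourth moment is the law of Brownian motion at a randomized stopping time. That time has mean equal to the variance, and second moment at most a universal multiple of the fourth moment.

Embed the conditional laws of the increments of $uZ_t$ successively in a standard Brownian motion $Y$. After each increment, use independent randomization to draw the run's output from its conditional law given the history and that increment. This reproduces the policy's history, with $uZ_t=Y_{\rho_t}$. The martingale $\rho_t-u^2Q_t$ has second moment $O(nu^4)=o(1)$ at $T'$.

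Because $u^2C_{T'}$ is bounded, (15) gives a constant $R_1$ with $\mathrm P(\rho_{T'}>R_1)\to0$. Set $\rho=\min(\rho_{T'},R_1)$. Use the policy's report if $\rho_{T'}\le R_1$, and a fixed report otherwise. This is a test in the sense of §3.2, and it does not depend on $h$.

Let $\mathcal R'=\exp(hY_\rho-h^2\rho/2)$. By (16), $\mathcal R-\mathcal R'\to0$ in probability. Both have mean one and $\mathcal R'$ is bounded in $L^2$, so $\mathrm E|\mathcal R-\mathcal R'|=2\mathrm E(\mathcal R'-\mathcal R)^+\to0$. Together with (15), this shows that the expectation in (13) is at least

$$
\mathrm E_h\big[p\rho+|h|\mathbf 1\{\text{wrong}\}\big]-o(1).
$$

Integrate over $h$ by bounded convergence, apply the scaling in §3.2, and let $R_0\to\infty$. □

Call a regular prior *$\chi$-smooth* if there is a random element $\zeta$ with the following properties.

- Given $\zeta$, the law $P$ lies in a regular minimal exponential family with statistic $\chi$, and $m$ has a continuous density $f$ on the open parameter set.
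- Each difference $g_{ij}(m)=\theta_i-\theta_j$ is affine and nonconstant.
- The measure $\nu^0_{ij}$ is the average over $\zeta$ of $f\,d\mathcal S/|\nabla g_{ij}|$, where $\mathcal S$ is surface measure on $\{g_{ij}=0\}$.

Let $p^\chi_{ij}$ be the right side of (4) with $s$ restricted to the span of $\chi$. If a charge vanishes at $P$, then all charges vanish and $p_{ij}(P)=0$. In that case set $p^\chi_{ij}(P)=0$.

LEMMA EC.2. *For a $\chi$-smooth prior and any policies,*

$$
\liminf_{\delta\to0}\delta^{-2/3}(O^\pi_\delta+\lambda A^\pi_\delta)\ge\lambda^{2/3}K\sum_{i<j}\int(p^\chi_{ij})^{2/3}d\nu_{ij}.
$$

**Proof of Lemma EC.2.** By Fatou's lemma, it suffices to argue conditionally on $\zeta$. Choose finitely many disjoint compact sets. Each consists of points at which one given pair $i,j$ ties strictly above the other options and all charges are positive. Assign to each set a direction $v$ with $\nabla g_{ij}\cdot v=1$.

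For small $u$, the tubes $\{m+uhv:|h|\le H\}$ over these sets are disjoint and lie in the parameter set. Their volume element is $u\,dh\,d\mathcal S/|\nabla g_{ij}|$. Losses are nonnegative and $f$ is continuous. Apply Lemma EC.1 and Fatou's lemma, and then let $H\to\infty$. The lower limit is at least the sum over the compact sets of

$$
\lambda^{2/3}K\int J(s)^{-2/3}\,\frac{f\,d\mathcal S}{|\nabla g_{ij}|}.
$$

The seminorm $J^{1/2}$ is continuous on $L^2(P)$, since $J(s)\le\operatorname{Var}(s)/\min_lw_l$. Hence $p^\chi_{ij}$ is the supremum of $1/J(s)$ over a countable dense set of directions. Partition each tie set according to the best of finitely many such directions, and approximate the parts from inside by compact sets. Increasing the list of directions proves the claim by monotone convergence. □

**Proof of Theorem 2.** *Class (a).* Take $\zeta=\Sigma$ and $\chi(x)=x$. Given $\Sigma$, the difference $\theta_i-\theta_j$ is normal. Define $\nu_{ij}^\Delta$ by multiplying its density at $\Delta$ by the conditional law of $P$, and then averaging over $\Sigma$.

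Let $z$ be the standardized value of $\Delta$. The density is at most $C\|\Gamma^{-1}\|^{1/2}e^{-z^2/2}$, and the conditional mean of $\Lambda^6$ is at most $C(1+z^6)(1+\operatorname{tr}\Sigma+\operatorname{tr}\Gamma)^3$. The moment assumption and dominated convergence give (R1) and $\int\Lambda^6d\Pi<\infty$. The density in (R2) is at most $C\,\mathrm E\|\Gamma^{-1}\|$. The prior is thus regular and $\chi$-smooth. Lemma 1 gives $p^\chi_{ij}=p_{ij}$, and Lemma EC.2 applies.

*Class (b).* Take $\chi(x)=x$ and a constant $\zeta$. On the support of the prior, $\Lambda$ is bounded and $P$ is continuous in $\theta$. Integrating the continuous, compactly supported density over affine subspaces gives (R1), (R2), and $\chi$-smoothness. Lemmas 1 and EC.2 again apply.

*Class (c).* Here $\Lambda$ is bounded. We use a standard consequence of the gamma-process construction of Ferguson (1973). For a finite partition, the cell probabilities are Dirichlet distributed and are independent of the normalized restrictions of $P$ to the cells.

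Fix $i<j$. Choose $\varepsilon>0$ so that both sets $E_\pm=\{\pm(x_i-x_j)>\varepsilon\}$ have $\alpha$-mass greater than one. The ratio $\beta=P(E_+)/P(E_+\cup E_-)$ has a beta density $f_\beta$ that is bounded and continuous on $\mathbb R$. It is independent of $P(E_+\cup E_-)$ and of the normalized restrictions to $E_+$, $E_-$, and the complement of their union.

Given those other variables, write $P=P_\beta$. Then $\theta_i-\theta_j=c_0+c_1\beta$, where $c_1\ge2\varepsilon P(E_+\cup E_-)$, so that $\mathrm E[1/c_1]<\infty$. Define

$$
\int F\,d\nu^\Delta_{ij}=\mathrm E\big[F(P_y)f_\beta(y)/c_1\big],\qquad y=(\Delta-c_0)/c_1,\tag{17}
$$

with a zero integrand for $y\notin(0,1)$. Dominated convergence gives (R1).

For (R2), use the representation of Sethuraman (1994). The law $P$ has independent atoms drawn from the normalized $\alpha$. Its weights are generated by stick-breaking from independent $\texttt{Beta}(1,\alpha(\mathbb R^k))$ variables $\xi_1,\xi_2,\ldots$, which are independent of the atoms. The largest weight is at least $\max(\xi_1,\xi_2,\xi_3)/3$. Condition on the weights and on all atoms except the heaviest. This bounds the density in (R2) by $C\,\mathrm E[\max(\xi_1,\xi_2,\xi_3)^{-2}]<\infty$.

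Now take refining finite partitions that generate the Borel sets and that refine the sets $E_\pm$ for all pairs. Discard cells of zero $\alpha$-mass. For the $n$th partition, let $\chi_n$ list the indicators of all cells but one, and let $\zeta$ list the normalized restrictions.

Given $\zeta$, the cell probabilities have a continuous density on the open simplex, and $\theta$ is affine in them. The ratio $\beta$ is one coordinate of a smooth coordinate system on that simplex. Changing to those coordinates shows that (17) at $\Delta=0$ is the required average of surface measures. Thus the prior is $\chi_n$-smooth for every $n$.

Step functions on these partitions are dense in $L^2(P)$, and $J^{1/2}$ is continuous. By (4), $p^{\chi_n}_{ij}\uparrow p_{ij}$. Lemma EC.2 and monotone convergence complete the proof. □

**Proof of Corollary 1.** Theorem 1 and Theorem 2 with $\lambda=1$ give the expansion and show that $\mathcal U$ attains it. Suppose that $\delta^{-2/3}L^\pi_\delta\to\mathcal C(\Pi)$, and let $a$ be a limit point of $\delta^{-2/3}A^\pi_\delta$. Theorem 2 gives

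$$
\mathcal C(\Pi)+(\lambda-1)a\ge\lambda^{2/3}\mathcal C(\Pi)\qquad\text{for every }\lambda>0.
$$

Letting $\lambda\to1$ from each side gives $a=\frac23\mathcal C(\Pi)$. The limit for $O^\pi_\delta$ follows by subtraction. □
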